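\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\WW}{\mathsf W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\sk}{\mathsf{sk}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A universal primitive for diffusion alignment:\\ sketches, score precision, and reward curvature}
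\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
KL alignment of a diffusion model asks for a sample from $P_r\propto e^rP$, given a reward $r$ and a score oracle for the base law $P$. A few families of rewards are known to be tractable, and a few are known to be hard. We characterize the oracle complexity of \emph{every} Lipschitz reward, at \emph{every} score precision, up to polynomial equivalence. The answer is the size of a \emph{tilt sketch}: a random signed combination of Gaussian tilts, chosen independently of the base model, whose integral is a crude estimate of $\EE_P[e^r]$. A small sketch yields an efficient particle sampler. Conversely, any adaptive algorithm that makes $q$ queries of accuracy $\eta$ yields a sketch of size polynomial in $q$, $\log(1/\eta)$, the dimension and the Lipschitz constant. Since precision enters logarithmically, the converse covers polynomial-time algorithms with exact scores, which can be exponentially stronger than positive envelopes. We then evaluate the characterization. For every quadratic reward, the logarithm of the complexity is given by a formula in the eigenvalue gaps. For every real-analytic reward, the exponent of the complexity at low temperature is, up to constants, the rank of the Hessian modulo the identity.
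\end{abstract}

\section{Introduction}

In inverse problems, preference optimization and scientific design, one wants generations from a diffusion model that score well under a reward $r$ and still resemble the model's law $P$. The usual formulation is
\[
\argmax_Q\ \EE_Q[r]-\mathrm{KL}(Q\|P),
\qquad\text{with solution}\qquad
P_r(dx)\propto e^{r(x)}P(dx).
\]
An inference-time algorithm sees $P$ only through its scores. For which rewards can it sample $P_r$ efficiently, whatever the base model?

Moitra, Risteski and Rohatgi \cite{MRRb} proposed to study such questions through computational primitives. When KL is replaced by Wasserstein distance, they settle the role of the model: one base sample suffices, and what remains is an optimization problem involving only the reward. For KL, they show that linear tilts suffice when the reward is convex and low-dimensional. On the other side, certain quadratic rewards are hard \cite{GJPPX,BH,MRRa}. These results give no criterion for a general reward. They also leave open whether another primitive would enlarge the tractable class, and how that class depends on the accuracy of the scores.

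We answer these questions by identifying a primitive that is both sufficient and necessary.

\begin{itemize}[leftmargin=*]
\item \textbf{KL alignment is equivalent to sketching.} A tilt sketch is a random function
\[
g(x)=\sum_{i\le N}c_i\exp\big(\langle v_i,x\rangle-t_i\|x\|^2/2\big),
\]
with coefficients of either sign, such that $|\EE_P[g]|$ is a weak estimate of $\EE_P[e^r]$ for every $P$ (Definition~\ref{def:sketch}). A second parameter $\Lambda$ measures the cancellation in the sum. Theorem~\ref{thm:main} shows that, suppressing polynomial dependence on the dimension and the Lipschitz constant,
\begin{align*}
\text{an $(N,\Lambda)$-sketch}&\ \Longrightarrow\ \text{a sampler with $q=\poly(N,\log\Lambda)$ queries of accuracy $1/(q\Lambda)$},\\
\text{$q$ queries of accuracy $\eta$ suffice}&\ \Longrightarrow\ \text{an $(N,N/\eta)$-sketch with $N=\poly(q,\log(1/\eta))$}.
\end{align*}
The second line allows arbitrary adaptivity and unlimited computation. So whenever guidance, MCMC, tree search or any other oracle method succeeds for all base models, one fixed particle sampler succeeds too, with polynomial overhead. Its guidance comes from a sketch that depends only on the reward.

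\item \textbf{The complexity of natural rewards.} Let $r(x)=x^\top Ax+\langle b,x\rangle$ on the unit ball, with polynomially bounded coefficients and eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Up to $\poly(d)$ factors, alignment to $r$ costs $e^{\Theta(\cE(A))}$, where
\begin{equation}\label{eq:E}
\cE(A):=\min\Big\{s\ge1:\ \sum_{i\le d/2}\log_+\frac{\lambda_i-\lambda_{d+1-i}}{s}\le s\Big\}
\end{equation}
(Theorem~\ref{thm:quad}). Thus the tractable quadratics are exactly those with $\cE(A)=O(\log d)$. For a real-analytic $r$ and large $\beta$, alignment to $\beta r$ costs $\beta^{\Theta(\rho)\pm O(1)}$, where $\rho=\max_x\min_c\rank(\nabla^2r(x)-cI)$ (Theorem~\ref{thm:analytic}).
\end{itemize}

Both formulas are unchanged when $r$ is replaced by $-r$. For these rewards, convexity can affect the precision that an algorithm needs, but it does not decide tractability with exact scores.

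The scope of the results is as follows. The lower bounds concern algorithms that use the model as an oracle and pay for the bits they read. Score errors are uniform, not $L^2$. The sketch for quadratic rewards is explicit, but for a general reward we prove that a near-optimal sketch exists without giving an efficient way to find it.

\subsection{Related work}

The closest papers are \cite{MRRa,MRRb}, whose setting we adopt. The first samples from linear tilts and low-rank positive-semidefinite quadratic tilts. It proves hardness for high-rank positive-semidefinite quadratics, and for rank-one negative-semidefinite quadratics with exponentially large entries. The second handles convex low-dimensional rewards by rejection sampling from a log-sum-exp envelope. That envelope is a deterministic sketch with positive coefficients. Earlier, Gupta et al.\ \cite{GJPPX} derived hardness of posterior sampling from one-way functions, and Bruna and Han \cite{BH} derived it from Ising models. These are conditional results about particular families. Ours are unconditional oracle bounds that apply to each reward separately.

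Xun and Price \cite{XP} and Wang and Zhang \cite{WZ} prove query lower bounds for sampling from $P$ itself. They hide parts of the target within the error allowed to the oracle. Here the errors may be exponentially small, so we put the masking noise in the base law.

That crude counting suffices for accurate sampling goes back to Sinclair and Jerrum \cite{SJ}. Recent work \cite{GCR,ZL} proves results of this kind for particle methods with approximate value functions. Our sampler is analyzed by the standard second-moment argument for such methods \cite{DM}, along the stochastic localization process \cite{Eld}. The main new content is the converse. Its form recalls the theorem of Li, Nguyen and Woodruff \cite{LNW} that turnstile streaming algorithms can be replaced by linear sketches, though the models and proofs differ. One step adapts the multiscale idea of precision sampling \cite{AKO}, together with an $\epsilon$-net argument \cite{HW}.

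\section{Preliminaries}

\subsection{General preliminaries}

\paragraph{Basic notation.} Let $\B$ be the closed unit ball of $\RR^d$. For a finite measure $M$, write $M(f)=\int f\,dM$, and let $M_r$ be the probability measure proportional to $e^rM$. We write $\WW_2$ for Wasserstein-2 distance and $\log_+=\max(\log,0)$. Each $\poly(\cdot)$ is a universal polynomial.

\begin{assumption}[Bounded support and Lipschitz reward]\label{ass}
The law $P$ is supported on $\B$, and $r:\B\to\RR$ is $L$-Lipschitz with $L\ge1$.
\end{assumption}

A larger radius or an inverse temperature is absorbed into $L$ by scaling. Adding a constant to $r$ changes nothing, so we take $r(0)=0$ when convenient.

\paragraph{Diffusion oracle access.} For $\theta=(v,t)\in\RR^d\times[0,\infty)$, define the \emph{Gaussian tilt}, its \emph{normalizer} and its \emph{mean} by
\[
\phi_\theta(x)=e^{\langle v,x\rangle-t\|x\|^2/2},\qquad
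Z_M(\theta)=M(\phi_\theta),\qquad
m_M(\theta)=M(x\phi_\theta)/Z_M(\theta).
\]
Let $\Theta_R=\{(v,t):\|v\|\le R,\ 0\le t\le R\}$. Let $s_\sigma$ be the score of $\sqrt{1-\sigma^2}X+\sigma G$, where $X\sim P$ and $G$ is an independent standard Gaussian. Tweedie's formula says that
\[
s_\sigma(y)=\frac{\sqrt{1-\sigma^2}\,m_P(v,t)-y}{\sigma^2},
\qquad v=\frac{\sqrt{1-\sigma^2}}{\sigma^2}y,\quad t=\frac{1-\sigma^2}{\sigma^2}.
\]
So a score query is a query to the denoiser $m_P$. Allowing the limit $t=0$ is harmless, since $\|\partial_tm_P\|\le1$.

\begin{definition}[Oracle of accuracy $\eta$]
For $\eta\in(0,1/4]$, an $\eta$-oracle for $P$ answers any query $\theta$ with a vector within Euclidean distance $\eta$ of $m_P(\theta)$. The error may depend on the history of the interaction.
\end{definition}

\paragraph{Reward alignment.} For lower bounds we ask very little of the algorithm.

\begin{definition}[Cost of a reward]
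The reward $r$ is \emph{$(q,\eta)$-alignable} if some randomized algorithm has the following guarantee for every $P$ on $\B$ and every $\eta$-oracle for $P$. It makes at most $q$ adaptive queries and outputs a point of $\B$ whose law $\widehat Q$ satisfies $\WW_2(\widehat Q,P_r)\le1/4$. The algorithm may depend arbitrarily on $r$ and may use unlimited computation. Let $\cost(r)$ be the infimum of $q+\log(1/\eta)$ over such pairs.
\end{definition}

This covers algorithms with exact scores in the usual bit model, where arguments are written in binary and any approximation to the requested precision is a valid answer. An algorithm running for $b$ steps requests at most $b$ bits, at noise levels $\sigma\ge2^{-b}$. An oracle with $\eta=2^{-O(b)}$ can supply them, so $\cost(r)=O(b)$.

\subsection{Normalizers and tilt sketches}

Scores and normalizers can be computed from one another with little loss of precision. The proof is in Appendix~\ref{a:prelims}.

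\begin{lemma}[Scores and normalizers]\label{lem:norm}
Let $R\ge1$, $\eta\in(0,1/4]$ and $\theta\in\Theta_R$. For some $K=\poly(d,R,\log(1/\eta))$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\log Z_P(\theta)$ can be computed within $K\eta$ using $K$ operations and queries to an $\eta$-oracle;
\item for any nonzero finite measure $M$ on $\B$, the mean $m_M(\theta)$ can be computed within $K\eta$ from values of $\log Z_M$, each within $\eta$, at $K$ points of $\Theta_{R+1}$.
\end{enumerate}
\end{lemma}

The oracle can therefore integrate any short linear combination of tilts, even one with heavy cancellation.

\begin{definition}[Tilt sketch]\label{def:sketch}
Let $N\ge1$ and $\Lambda\ge2$. An \emph{$(N,\Lambda)$-sketch} of $r$ is a random sum $g=\sum_ic_i\phi_{\theta_i}$ of at most $N$ terms, with $c_i\in\RR$ and $\theta_i\in\Theta_N$, such that the following hold for $\bar g:=\sum_i|c_i|\phi_{\theta_i}$.
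\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item \textbf{Size.} For all $x\in\B$, $\ \EE|g(x)|\le Ne^{r(x)}$ and $\EE\,\bar g(x)\le\Lambda e^{r(x)}$.
\item \textbf{Detection.} For all probability measures $P$ on $\B$, $\ \Pr\big[|P(g)|\ge P(e^r)\big]\ge1/N$.
\end{enumerate}
Let $\sk(r)$ be the infimum of $N+\log\Lambda$ over all sketches of $r$.
\end{definition}

A sketch remains one when $N$ or $\Lambda$ is increased. The simplest example is a deterministic sum with $e^r\le g\le Ne^r$.

\section{A characterization of KL alignment via tilt sketches}\label{sec:main}

\begin{theorem}[Tilt sketches are sufficient and necessary]\label{thm:main}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Given samples of an $(N,\Lambda)$-sketch of $r$, values of $r$, and $\epsilon\in(0,1)$, Algorithm~\ref{alg} outputs a sample within $\WW_2$ distance $\epsilon$ of $P_r$. It uses
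\[
\cT=\poly(N,\log\Lambda,d,L,1/\epsilon)
\]
arithmetic operations and queries, and works with any oracle of accuracy $1/(\cT\Lambda)$.
\item If $r$ is $(q,\eta)$-alignable, then $r$ has an $(N,N/\eta)$-sketch with
\[
N=\poly(q,\log(1/\eta),d,L).
\]
\end{enumerate}
In particular, $\cost(r)\le\poly(\sk(r),d,L)$ and $\sk(r)\le\poly(\cost(r),d,L)$.
\end{theorem}

We state the main ingredients here and give complete proofs in Appendix~\ref{a:main}. In Algorithm~\ref{alg}, $\Pi$ denotes projection onto $\B$.

\begin{algorithm}[t]
\caption{\textsc{SketchGuidedSampler}: KL alignment from a tilt sketch}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} oracle for $P$, sampler for an $(N,\Lambda)$-sketch, value oracle for $r$, parameters $L,\epsilon$.
\State Set $\epsilon'\gets\epsilon^2/200$, $\kappa\gets20N^2$, $T\gets\lceil9L^2d/\epsilon'^2\rceil$ and $n\gets\lceil6\kappa^2T/\epsilon'^2\rceil$.
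\State Set $k\gets\lceil12N\log(4nT/\epsilon')\rceil$ and $R\gets T\sqrt{2nTd/\epsilon'}$.
\Function{Value}{$\theta$}
\For{each of $k$ fresh samples $\sum_ic_i\phi_{\theta_i}$ of the sketch}
\State Compute each $\widehat Z_i=(1\pm1/\Lambda)Z_P(\theta+\theta_i)$ by Lemma~\ref{lem:norm}.
\State Record $U=|\sum_ic_i\widehat Z_i|+\frac2\Lambda\sum_i|c_i|\widehat Z_i$.
\EndFor
\State \Return the $\lceil k/(2N)\rceil$-th largest recorded number.
\EndFunction
\State Create $n$ particles with positions $y_i=0$ and weights $w_i=1/n$.
\For{$t=0,\dots,T-1$}
\State Set $\widehat W_i\gets\textsc{Value}(y_i,t)$ for each $i$, and $\widehat S\gets\sum_iw_i\widehat W_i$.
\State Replace the particles by $n$ independent new ones. Each picks a parent $i$ with probability $w_i\widehat W_i/\widehat S$, takes a position from $\mathcal N(y_i,I)$, and takes weight $\widehat S/(n\widehat W_i)$.
\State If some position has norm above $R$, \Return $0$.
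\EndFor
\State Compute $\widehat F_i=(1\pm\epsilon')e^{r(\Pi(y_i/T))}Z_P(y_i,T)$ for each $i$.
\State \Return $\Pi(y_i/T)$, with $i$ drawn in proportion to $w_i\widehat F_i$.
\end{algorithmic}
\end{algorithm}

For part (a), the point is that $\phi_\theta\phi_{\theta'}=\phi_{\theta+\theta'}$. A single sketch therefore estimates the value function at every location and noise level.

\begin{lemma}[Value estimates]\label{lem:value}
Let $W(\theta):=P(e^r\phi_\theta)$. Except with probability $2e^{-k/(12N)}$, the output of \textsc{Value}$(\theta)$ lies in $[W(\theta),20N^2W(\theta)]$.
\end{lemma}

For part (b), put $\delta=1/(100L)$ and $\B'=(1-3\delta)\B$. The given algorithm may query arbitrarily distant points and arbitrarily small noise levels. We first remove this freedom.

\begin{lemma}[Bounded queries suffice]\label{lem:bounded}
If $r$ is $(q,\eta)$-alignable, then for some integer $K=\poly(q,\log(1/\eta),d,L)$ there is a randomized algorithm with the following property. For any nonzero finite measure $M$ on $\B'$, it makes $K$ adaptive queries $\theta\in\Theta_K$, receives each $Z_M(\theta)$ up to relative error $\eta/K$, and outputs $Y\in[-1,1]$ with $|\EE Y-M_r(x_1)|\le0.3$.
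\end{lemma}

Write $\psi_\theta=e^{-r}\phi_\theta$. Let $\mathcal H_K$ be the set of formal sums $h=\sum_{i\le K}c_i\psi_{\theta_i}$ with $\theta_i\in\Theta_K$, and put $\bar h=\sum_i|c_i|\psi_{\theta_i}$. The next lemma is the key step. It finds atoms of small total weight on which no short sum of tilts can be much smaller than its $L^1$ norm.

\begin{lemma}[Masking atoms]\label{lem:atoms}
For $K\ge1$ and $\xi\in(0,1/2)$ there is $S=\poly(K,d,L,\log(1/\xi))$ such that the following holds. For every probability measure $\nu$ on $\B'$, there are at most $e^S$ points $x^{(j)}\in\B'$ and weights $s_j>0$ with $\sum_js_j\le S$ and
\[
\nu(|h|)\le\max_js_j|h(x^{(j)})|+\xi\,\nu(\bar h)\qquad\text{for all }h\in\mathcal H_K.
\]
\end{lemma}

These two lemmas let us extract a linear test from the algorithm.

\begin{lemma}[Extracting a linear test]\label{lem:test}
If $r$ is $(q,\eta)$-alignable, there are $K,B\le\poly(q,\log(1/\eta),d,L)$ and $\xi\ge\eta/\poly(K)$ such that the following holds. For every probability measure $\nu$ on $\B'$ and every distribution $\cD$ over probability measures on $\B'$, some $h\in\mathcal H_K$ satisfies
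\[
\nu(|h|+\xi\bar h)\le B,\qquad \EE_{\mu\sim\cD}\min\{1,|\mu(h)|\}\ge\frac1{6K}.
\]
\end{lemma}

\paragraph{Proof overview for Theorem~\ref{thm:main}.} For (a), value estimates within a polynomial factor keep the variance of the particle system polynomial, and the importance weights remove their bias.

For (b), a successful sampler must notice when a component $e^{-r}\mu$ that dominates the aligned law is added to a background $e^{-r}\nu$. With a known background and very accurate scores, this could be easy: subtract the background. We therefore add the atoms of Lemma~\ref{lem:atoms} and perturb their masses by Gaussian noise. The masses stay positive with high probability, so the perturbed answers are the scores of a genuine distribution. Against Gaussian noise, an adaptive algorithm can detect $\mu$ only if some linear combination of its queries has a noticeable signal-to-noise ratio. By Lemma~\ref{lem:atoms}, the noise in any such combination controls its $L^1(\nu)$ norm. This gives Lemma~\ref{lem:test}. Its conclusions are linear in $\nu$ and $\cD$, so the minimax theorem gives one random test that works for all of them. That test is the sketch.

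\begin{remark}[Boosting]
Combining (b) with (a) turns a sampler with constant error and unlimited computation into one with any error $\epsilon$. Given the sketch, the new sampler uses polynomially many operations. The score error that it tolerates is smaller by only a factor $\poly(q,\log(1/\eta),d,L,1/\epsilon)$.
\end{remark}

\section{Explicit complexity bounds via reward curvature}\label{sec:apps}

Theorem~\ref{thm:main} reduces a question about adaptive algorithms to one about approximating $e^r$. We give one tool for each direction. All proofs for this section are in Appendix~\ref{a:apps}. The first tool is an analogue of the fooling-set bound in communication complexity.

\begin{lemma}[Rank lower bound]\label{lem:fool}
Let $y_1,\dots,y_n,z_1,\dots,z_n$ satisfy $\langle y_i,z_j\rangle=0$ and $y_i+z_j\in\B$ for all $i,j$. Suppose there are reals $a_i,b_j$ with
\[
r(y_i+z_i)=a_i+b_i,\qquad r(y_i+z_j)\le a_i+b_j-2\log n\quad(i\ne j).
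\]
Then every $(N,\Lambda)$-sketch of $r$ has $N\ge\sqrt{n/2}$, whatever the value of $\Lambda$.
\end{lemma}

For the second, write $\hat x=(1,x,\|x\|^2/2)\in\RR^{d+2}$.

\begin{lemma}[Maxima of low-dimensional rewards]\label{lem:lowdim}
Suppose $|r(x)-\max_{i\le n}f_i(A_i\hat x)|\le1$ on $\B$. Here each $A_i$ has $k$ rows of norm at most $1$, and each $f_i:\RR^k\to\RR$ is $L'$-Lipschitz with $L'\ge1$. Then $r$ has a deterministic sketch with $N=n(2kL')^{O(k)}$ and $\log\Lambda=\log n+\poly(k,L')$.
\end{lemma}

\subsection{Application: quadratic rewards}

\begin{theorem}[Complexity of every quadratic reward]\label{thm:quad}
Let $r(x)=x^\top Ax+\langle b,x\rangle$ with $A$ symmetric. Let $L=1+2\|A\|_{\mathsf{op}}+\|b\|$, and define $\cE(A)$ by \eqref{eq:E}. Given $A$ and $b$, one can sample within $\WW_2$ distance $\epsilon$ of $P_r$ using $e^{O(\cE(A))}\poly(d,L,1/\epsilon)$ operations, queries and bits of score precision. Conversely,
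\[
\cost(r)\ge e^{\Omega(\cE(A))}/\poly(d,L).
\]
\end{theorem}

For example, observing $k$ coordinates in Gaussian noise corresponds to $A$ equal to $-\beta$ times a rank-$k$ projection. Then $\cE(A)\asymp1+k'\log(1+\beta/k')$, where $k'=\min(k,d-k)\ge1$. Also, every $A$ of rank $k$ has $\cE(A)\le1+k\log L$. So the exponentially large entries in the rank-one hardness result of \cite{MRRa} cannot be avoided, a point left open there.

Signed coefficients and high precision are both essential to these upper bounds.

\begin{lemma}[Cancellation can be necessary]\label{lem:cancel}
Every $(N,\Lambda)$-sketch of $r(x)=-4d\,x_1^2$ has $\max(N,\Lambda)\ge e^{\Omega(d)}$.
\end{lemma}

This reward has polynomial cost by Theorem~\ref{thm:quad}. Yet it has no sketch of subexponential size with positive coefficients, since such a sketch has $\bar g=g$. By Theorem~\ref{thm:main}(b), any algorithm for it with polynomially many queries needs $\eta\le e^{-\Omega(d)}$.

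\subsection{Application: analytic rewards}

The next result covers polynomials and neural networks with activations such as $\tanh$ or softplus. The reward and the dimension are fixed, and the KL regularization $1/\beta$ tends to zero.

\begin{theorem}[Low-temperature complexity]\label{thm:analytic}
There are absolute constants $c_0,C_0>0$ with the following property. Let $r$ be real-analytic on a neighborhood of $\B$, and let
\[
\rho:=\max_{x\in\B}\ \min_{c\in\RR}\ \rank\big(\nabla^2r(x)-cI\big).
\]
Then for all $\beta\ge\beta_0(r,d)$,
\[
\beta^{c_0\rho-C_0}\le\cost(\beta r)\le\beta^{C_0(\rho+1)}.
\]
\end{theorem}

A reward $f(Ax)$ has $\rho\le\rank(A)$. In general $\rho$ is a local quantity, and the curved directions may rotate with $x$. The upper bound rests on a geometric fact: almost every point lies on a sphere or flat of codimension $\rho$ along which $r$ is an isotropic quadratic.

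\section{Conclusion}

A Lipschitz reward can be aligned to with polynomial oracle cost exactly when it has a tilt sketch of polynomial size. The number of terms governs the number of queries, and the cancellation governs the required score accuracy. Several questions remain. It would be useful to find or learn a near-optimal sketch efficiently from a description of the reward. We do not know whether (S2) needs to be checked only on point masses, or whether unit-cost access to infinitely many bits of a score adds any power. It would also be interesting to obtain a similar characterization for structured classes of base models.

\appendix

\section{Relegated preliminaries}\label{a:prelims}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Fix a real $\theta$. For complex $\theta'=(v',t')$ with $\|v'\|+|t'|\le1/4$, the exponent of $\phi_{\theta'}$ has modulus at most $1/4$ on $\B$. Hence $|Z(\theta+\theta')/Z(\theta)-1|\le e^{1/4}-1<0.3$. On this neighborhood, $\log Z-\log Z(\theta)$, $\partial_t\log Z$ and $\langle m,u\rangle$ for any real unit vector $u$ are therefore holomorphic and bounded by $2$.

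Let $F$ be holomorphic and bounded by $2$ on $\{|z|\le1/4\}$, and put $n=\lceil\log(1/\eta)\rceil$. Suppose $F$ is known within $\eta'\ge\eta$ at the $n+1$ Chebyshev nodes of $[0,1/40]$, and let $p$ interpolate these data. We claim that on this interval
\begin{equation}\label{eq:cheb}
|p-F|+|p'-F'|=O(n^3\eta').
\end{equation}
By Cauchy's estimates, the degree-$n$ Taylor polynomial $F_n$ has $|F-F_n|=O(10^{-n})$ and $|F'-F_n'|=O(n10^{-n})$ there. The Lebesgue constant of the nodes is $O(\log n)$, so $|p-F_n|=O(\eta'\log n)$. Markov's inequality for derivatives of polynomials gives $|p'-F_n'|=O(\eta'n^2\log n)$. This proves \eqref{eq:cheb}.

Since $m=\nabla_v\log Z$, applying \eqref{eq:cheb} to $\log Z$ along each coordinate proves (ii). For (i), applying it to the coordinates of $m$ gives
\[
\partial_t\log Z=-\tfrac12\big(\operatorname{div}_vm+\|m\|^2\big)
\]
within $O(dn^3\eta)$ at any point. Split the path $(0,0)\to(0,t)\to(v,t)$ into $O(R)$ pieces of length at most $1/40$. On each piece, interpolate the directional derivative of $\log Z$ and integrate the interpolant. Since $\log Z_P(0,0)=0$, \eqref{eq:cheb} gives the claim.
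\end{proof}

\section{Omitted proofs and technical lemmas for Section~\ref{sec:main}}\label{a:main}

\subsection{Omitted proofs of main lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
For one sample $g$, put $I=P(g\phi_\theta)$ and $J=P(\bar g\phi_\theta)$. Whatever the oracle errors, $|\sum c_i\widehat Z_i-I|\le J/\Lambda$ and $J/2\le\sum|c_i|\widehat Z_i\le3J/2$. Hence
\[
|I|\le U\le|I|+4J/\Lambda.
\]
By (S2) for the law proportional to $\phi_\theta P$, the left side is at least $W(\theta)$ with probability at least $1/N$. By (S1), the right side has mean at most $5NW(\theta)$. It thus exceeds $20N^2W(\theta)$ with probability at most $1/(4N)$. By Chernoff's bounds, except with probability $e^{-k/(8N)}+e^{-k/(12N)}$, the first event occurs at least $k/(2N)$ times and the second fewer than $k/(2N)$ times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
First query $\theta=0$. Dividing $M$ and all later answers by this answer, we may assume $M(1)\in[1/2,2]$. Put
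\[
w=10^{-4}e^{-2L},\qquad\zeta=w\eta/100,\qquad R=\delta^{-1}\log(\sigma^{-d}/\zeta).
\]
Here $\sigma$ is chosen so that $\sigma\le c\delta/\sqrt d$ and $\delta/\sigma^2\ge4R$, for a small absolute constant $c$. This is possible with $1/\sigma=\poly(d,L,\log(1/\eta))$, and it ensures $R\ge d$. Let $f$ be the density of $M*\mathcal N(0,\sigma^2I)$, so that
\begin{equation}\label{eq:density}
f(x)\le\sigma^{-d}\exp\big(-\dist(x,\B')^2/(2\sigma^2)\big).
\end{equation}
Let $P$ have density proportional to $f+w$ on $\B$. We run the given sampler on $P$, and let $Y$ be the first coordinate of its output.

\emph{The mean is preserved.} For $x\in\B'$ and $X\sim\mathcal N(x,\sigma^2I)$, let $V=e^{r(X)-r(x)}$ if $X\in\B$, and $V=0$ otherwise. For small $c$, both $\EE|V-1|$ and $\EE|X_1V-x_1|$ are at most $0.01$. Since $\operatorname{vol}(\B)<6$ and $\max r-\min r\le2L$, the constant $w$ contributes less than $0.002$ of the mass of $P_r$. Thus $|P_r(x_1)-M_r(x_1)|\le0.03$. The sampler adds error at most $1/4$. It remains to simulate an $\eta$-oracle for $P$.

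Fix a query $\theta=(v,t)$ and write $\phi=\phi_\theta$. We have
\begin{equation}\label{eq:ratio}
m_P(\theta)=\frac{\int_\B x\phi f+w\int_\B x\phi}{\int_\B\phi f+w\int_\B\phi}.
\end{equation}
The terms containing $w$ are known. Let $\ell=\|v\|-t(1-\delta)$.

\emph{Case $\ell\ge R$.} If $\|x\|\le1-2\delta$, moving $x$ by $\delta v/\|v\|$ stays in $\B$ and increases $\log\phi$ by at least $\delta\ell$. By \eqref{eq:density}, such points contribute at most $\sigma^{-d}e^{-\delta R}\int_\B\phi=\zeta\int_\B\phi$ to $\int_\B\phi f$. At all other points, $f\le\sigma^{-d}e^{-\delta^2/(2\sigma^2)}\le\zeta$. So $\int_\B\phi f\le2\zeta\int_\B\phi$. Dropping the terms containing $f$ changes \eqref{eq:ratio} by at most $\eta/10$, and no query is needed.

\emph{Case $\ell<R$.} For a unit vector $u$ and $s\ge1-\delta$, we have $\partial_s\log\phi(su)\le R$. Let $\phi_u=\min_{s\in[1-\delta,1]}\phi(su)$. For $s\ge1$ and $a=s-1+3\delta$,
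\[
\phi(su)\le e^{Ra}\phi_u,\qquad s^d\le e^{Ra},\qquad f(su)\le\sigma^{-d}e^{-6Ra}.
\]
Therefore
\[
\int_1^\infty s^d\phi(su)f(su)\,ds\le\phi_u\sigma^{-d}e^{-2\delta R}=\zeta^2\sigma^d\phi_u\le\zeta\int_0^1s^{d-1}\phi(su)\,ds,
\]
where the last step uses $\sigma^d\le\delta2^{1-d}$. Integrating over $u$ gives $\int_{\B^c}\|x\|\phi f\le\zeta\int_\B\phi$. So extending the integrals containing $f$ to all of $\RR^d$ changes \eqref{eq:ratio} by at most $\eta/10$. With $\theta'=\theta/(1+\sigma^2t)$, Gaussian integration gives
\[
\int\phi f=a_\theta Z_M(\theta'),\qquad
\int x\phi f=a_\theta Z_M(\theta')\,\frac{m_M(\theta')+\sigma^2v}{1+\sigma^2t},
\]
for a known $a_\theta>0$. Since $\|v\|\le R+t$, we have $\theta'\in\Theta_{R+\sigma^{-2}}$, and the last fraction has norm at most $3$. It now suffices to know $\log Z_M(\theta')$ and $m_M(\theta')$ within $\eta/100$. Lemma~\ref{lem:norm}(ii) provides this when $K$ is a large enough polynomial.
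\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:atoms}]
By homogeneity, assume $\nu(\bar h)=1$. Put $\ell=2K+L$, so that $|\log\psi_\theta|\le\ell$ on $\B$. Then $\sum|c_i|\le e^\ell$ and $|h|\le e^{2\ell}$. Let $H=\lceil\log_2(2e^{2\ell}/\xi)\rceil$ and $\xi'=\xi/(2H+2)$.

These functions are described by $K(d+2)$ parameters bounded by $e^\ell$, and they are $e^{O(\ell)}$-Lipschitz in each parameter. So they have a $\xi'$-net in the supremum norm of size at most $e^D$, for an integer $D=\poly(K,d,L,\log(1/\xi))$.

For each level $k=1,\dots,H$, draw $2^k(D+H)$ independent points from $\nu$ and give each the weight $H2^{-k}$. The total weight is $H^2(D+H)$, and there are at most $2^{H+1}(D+H)$ points.

Fix $h$ in the net, and let $h^*$ be the nonincreasing rearrangement of $|h|$ under $\nu$. Then
\[
\nu(|h|)=\int_0^1h^*\le2^{-H}e^{2\ell}+\sum_{k=1}^H2^{-k}h^*(2^{-k})\le\frac\xi2+\max_kH2^{-k}h^*(2^{-k}).
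\]
The set $\{|h|\ge h^*(2^{-k})\}$ has measure at least $2^{-k}$, so level $k$ misses it with probability at most $e^{-D-H}$. Since $He^De^{-D-H}<1$, some choice of points hits all these sets. For that choice, $\nu(|h|)\le\xi/2+\max_js_j|h(x^{(j)})|$ on the net. As $s_j\le H$, passing to a general $h$ costs at most $(H+1)\xi'=\xi/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Take $K$ and the algorithm from Lemma~\ref{lem:bounded}. Extend it so that, even on invalid answers, it makes $K$ queries in $\Theta_K$ and outputs $Y\in[-1,1]$. Put $\tau_0=\sqrt{2\log(2000K)}$ and $\xi=\eta/(K\tau_0)$. Take $S$, $x^{(j)}$ and $s_j$ from Lemma~\ref{lem:atoms}, and set
\[
\tau=\sqrt{2S+2\log2000},\qquad B_0=1000(1+2\tau S),\qquad B_1=1000B_0,\qquad B=3KB_1.
\]
These four numbers do not depend on $\nu$ or $\cD$.

\emph{Two experiments.} Independently draw $\mu\sim\cD$, a uniform sign $\varepsilon$, and standard Gaussians $G_j$ and $G'_1,\dots,G'_K$. Let $p=(1-3\delta)e_1$. For $\iota\in\{0,1\}$, define $M$ by
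\[
e^rM=\nu+\sum_js_j(\tau+G_j)\delta_{x^{(j)}}+B_0\delta_{\varepsilon p}+\iota B_1\mu,
\]
where $\delta_x$ is a point mass. Answer the $i$-th query $\theta_i$ by $Z_M(\theta_i)+\xi\nu(\psi_{\theta_i})G'_i$.

\emph{The algorithm distinguishes them.} With probability at least $0.998$, all $|G_j|\le\tau$ and all $|G'_i|\le\tau_0$. Then $M\ge e^{-r}\nu$ is a positive measure and every answer has relative error at most $\eta/K$, so the guarantee of Lemma~\ref{lem:bounded} applies. On this event, if $\iota=0$ then $M_r$ puts mass at least $0.999$ on $\varepsilon p$, so $\varepsilon M_r(x_1)\ge0.96$. If $\iota=1$ then $|M_r(x_1)-\mu(x_1)|\le0.004$, and $\mu$ is independent of $\varepsilon$. Therefore
\[
\EE_{\iota=0}[\varepsilon Y]\ge0.65,\qquad\EE_{\iota=1}[\varepsilon Y]\le0.31.
\]
Now condition on $\mu$, $\varepsilon$ and the algorithm's coins. The total variation distance between the two laws of the answer sequence must be at least $1/6$ on average.

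\emph{Linearization.} Under this conditioning, the $i$-th answer is $b_i+\langle a_i,(G,G')\rangle+\iota B_1\mu(\psi_{\theta_i})$. Here $b_i$ is determined by the earlier answers, and
\[
a_i=\Big(\big(s_j\psi_{\theta_i}(x^{(j)})\big)_j,\ \xi\nu(\psi_{\theta_i})e_i\Big).
\]
The second block makes the $a_i$ linearly independent. Let $\sum_{l\le i}c_{il}a_l$ be their Gram--Schmidt orthonormalization, and put $h_i=\sum_{l\le i}c_{il}\psi_{\theta_l}\in\mathcal H_K$. Unit length means that
\[
\sum_js_j^2h_i(x^{(j)})^2+\xi^2\sum_lc_{il}^2\nu(\psi_{\theta_l})^2=1.
\]
So $\max_js_j|h_i(x^{(j)})|\le1$ and $\xi\nu(\bar h_i)\le\sqrt K$. By Lemma~\ref{lem:atoms}, $\nu(|h_i|+\xi\bar h_i)\le1+2\sqrt K\le3K$ on every run. By Lemma~\ref{lem:gauss} below,
\[
\frac16\le\EE_{\iota=0}\sum_{i=1}^K\min\{1,B_1|\mu(h_i)|\}.
\]
When $\iota=0$, the functions $h_i$ are independent of $\mu$. Hence, for some $i$, some realization of $h=B_1h_i$ has both required properties.
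\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of part (a)]
All normalizers are evaluated in $\Theta_{R+N}$, to relative accuracy $1/\Lambda$ or $\epsilon'$. Lemma~\ref{lem:norm}(i) gives the stated cost and tolerance.

We analyze an idealized run. It never stops early, and it uses exact values whenever a position has norm above $R$ or \textsc{Value} leaves the range in Lemma~\ref{lem:value}. By Markov's inequality, all $nT$ Gaussian increments have norm at most $R/T$ except with probability $\epsilon'/2$. By the choice of $k$, all value estimates are in range except with probability $\epsilon'/2$. So the real and idealized runs agree except with probability $\epsilon'$.

Let $\omega_t=\sum_iw_i\delta_{y_i}$ be the particle measure at time $t$, and let $G\sim\mathcal N(0,I)$. Given the past, including the current estimates $\widehat W_i$, the resampling rule gives
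\[
\EE[\omega_{t+1}(F)\mid\text{past}]=\sum_iw_i\,\EE F(y_i+G)
\]
for any $F\ge0$. Hence $\EE\,\omega_T=\mathcal N(0,TI)$.

For $x,x'\in\B$ we have $\EE\phi_{(G,1)}(x)=1$ and $\EE[\phi_{(G,1)}(x)\phi_{(G,1)}(x')]=e^{\langle x,x'\rangle}\le e$. Therefore
\[
\EE W(y+G,t+1)=W(y,t),\qquad\EE W(y+G,t+1)^2\le eW(y,t)^2.
\]
So $S_t:=\omega_t(W(\cdot,t))$ is a martingale with $S_0=P(e^r)$. Given the past, $S_{t+1}$ is a sum of $n$ independent terms. Since $\widehat W_i\ge W(y_i,t)$ and $\widehat S\le\kappa S_t$, each has second moment at most $e\kappa^2S_t^2/n^2$. It follows that $\EE S_T^2\le(1+e\kappa^2/n)^TS_0^2\le(1+\epsilon'^2)S_0^2$, and so $\EE|S_T/S_0-1|\le\epsilon'$.

Reweighting $y\sim\mathcal N(0,TI)$ by $\phi_{(y,T)}(x)$ gives $\mathcal N(Tx,TI)$. Thus reweighting it by $W(y,T)/S_0$ gives the law $\pi$ of $TX+\sqrt TG$, where $X\sim P_r$. The same identity shows that $F(y)=e^{r(\Pi(y/T))}Z_P(y,T)$ satisfies
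\[
\EE\,\omega_T\big(|F-W(\cdot,T)|\big)\le S_0\,\EE\big[e^{L\|G\|/\sqrt T}-1\big]\le\epsilon'S_0,
\]
where we used $\EE e^{a\|G\|}\le e^{a\sqrt d+a^2/2}$. So $D:=\sum_iw_i|\widehat F_i-W(y_i,T)|$ has $\EE D\le3\epsilon'S_0$.

The selected particle lies in a set $E$ with probability $\EE\big[\sum_{y_i\in E}w_i\widehat F_i/\sum_iw_i\widehat F_i\big]$. Replacing the denominator by $S_0$ changes this by at most $\EE|1-\sum_iw_i\widehat F_i/S_0|\le4\epsilon'$. Replacing $\widehat F_i$ by $W(y_i,T)$ then changes it by at most $3\epsilon'$, and the result is $\pi(E)$. So the real output is within total variation distance $8\epsilon'$ of $\Pi(X+G/\sqrt T)$. Since $\B$ has diameter $2$, its $\WW_2$ distance from $P_r$ is at most $2\sqrt{8\epsilon'}+\sqrt{d/T}\le\epsilon$.
\end{proof}

\begin{proof}[Proof of part (b)]
Take $K,B,\xi$ from Lemma~\ref{lem:test}. For a finitely supported distribution $\lambda$ on $\mathcal H_K$, define
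\[
\Phi\big((\nu,\cD),\lambda\big)=\EE_{h\sim\lambda}\Big[\EE_{\mu\sim\cD}\min\{1,|\mu(h)|\}-\frac{\nu(|h|+\xi\bar h)}{12KB}\Big].
\]
We use the following form of the minimax theorem \cite{Fan}. Let $X$ be compact, Hausdorff and convex, and let $Y$ be convex. If $\Phi$ is affine in each argument and continuous in the first, then $\min_X\sup_Y\Phi=\sup_Y\min_X\Phi$. This applies here, with the weak topology on the pairs $(\nu,\cD)$.

By Lemma~\ref{lem:test}, the value is at least $1/(12K)$. So some $\lambda$ has $\Phi\ge1/(20K)$ for all $(\nu,\cD)$. Take $\nu$ and $\cD$ to be point masses, and let $h\sim\lambda$. For all $x\in\B'$ and all probability measures $\mu$ on $\B'$, we get
\[
\EE\big[|h(x)|+\xi\bar h(x)\big]\le12KB,\qquad\Pr\Big[|\mu(h)|\ge\frac1{40K}\Big]\ge\frac1{40K}.
\]
Define $g(x)=40eK\cdot(e^rh)\big((1-3\delta)x\big)$ on $\B$. This is a sum of $K$ tilts with parameters in $\Theta_K$. Since $|r((1-3\delta)x)-r(x)|\le1$, we have
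\[
\EE\big[|g(x)|+\xi\bar g(x)\big]\le480e^2K^2B\,e^{r(x)}.
\]
As $\xi\ge\eta/\poly(K)$, (S1) holds with a polynomial $N\ge40K$ and $\Lambda=N/\eta$. For (S2), given $P$, let $P'$ be its image under $x\mapsto(1-3\delta)x$, and let $\mu=P'_r$. Then
\[
|P(g)|=40eK\,|\mu(h)|\,P'(e^r)\ge40K\,|\mu(h)|\,P(e^r).
\]
This is at least $P(e^r)$ with probability at least $1/(40K)$.
\end{proof}

\subsection{Technical lemmas}

\begin{lemma}[Adaptive Gaussian measurements]\label{lem:gauss}
Let $\Xi$ be a standard Gaussian vector. In each round $i\le K$, a vector $a_i$ and reals $b_i,\Delta_i$ are determined by the earlier answers, and the answer is $b_i+\langle a_i,\Xi\rangle+\iota\Delta_i$. Suppose the $a_i$ are always linearly independent, with Gram--Schmidt orthonormalization $u_i=\sum_{l\le i}c_{il}a_l$. Then the total variation distance between the laws of the answers for $\iota=0$ and $\iota=1$ is at most
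\[
\EE_{\iota=0}\sum_{i\le K}\min\Big\{1,\Big|\sum_{l\le i}c_{il}\Delta_l\Big|\Big\}.
\]
\end{lemma}

\begin{proof}
Given the earlier answers, the $i$-th answer is an invertible affine function of
\[
z_i=\sum_{l\le i}c_{il}(\text{answer}_l-b_l)=\langle u_i,\Xi\rangle+\iota\sum_{l\le i}c_{il}\Delta_l.
\]
By induction, given the earlier answers, the component of $\Xi$ orthogonal to $u_1,\dots,u_{i-1}$ is standard Gaussian. So $z_i$ is conditionally $\mathcal N(\iota\sum_lc_{il}\Delta_l,1)$. Couple the two runs maximally in each round while they agree. The probability that they first disagree in round $i$ is at most the $i$-th term of the bound.
\end{proof}

\section{Proofs and supporting lemmas for Section~\ref{sec:apps}}\label{a:apps}

\begin{proof}[Proof of Lemma~\ref{lem:fool}]
Orthogonality gives $\phi_\theta(y_i+z_j)=\phi_\theta(y_i)\phi_\theta(z_j)$. So the random matrix $\Gamma_{ij}=g(y_i+z_j)e^{-a_i-b_j}$ has rank at most $N$. By (S2) for a point mass, $\Pr[|\Gamma_{ii}|\ge1]\ge1/N$. By (S1), $\Pr[\sum_{j\ne i}|\Gamma_{ij}|\ge1]\le N/n$. The expected number of strictly diagonally dominant rows is thus at least $n/N-N$. These rows index a nonsingular principal submatrix, so there are at most $N$ of them. Hence $n\le2N^2$.
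\end{proof}

The upper bounds use two elementary facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item For $B\ge1$, the Taylor polynomial of $\exp$ of degree $\lceil10B\rceil$ is within a factor $2$ of $\exp$ on $[-B,B]$. Indeed, the remainder is at most $e^B(e/10)^{10B}\le e^{-B}/2$.
\item For $x,u\in\B$ and $\alpha\in(0,1]$, the functions $(e^{\alpha\langle u,x\rangle}-1)/\alpha$ and $(1-e^{-\alpha\|x\|^2})/\alpha$ are within $\alpha$ of $\langle u,x\rangle$ and $\|x\|^2$ respectively. A polynomial of degree $D$ in $k$ such functions is a linear combination of $\binom{D+k}{k}$ tilts with parameters in $\Theta_{2\alpha D}$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:lowdim}]
Fix $i$. On $[-2,2]^k$, the tensor Bernstein polynomial of degree $\lceil4kL'^2\rceil$ in each variable approximates $f_i-f_i(0)$ within $1$. Compose it with (F1) for $B=O(\sqrt kL')$, and multiply by $e^{f_i(0)}$. This gives a polynomial of degree $\poly(k,L')$ that is within a constant factor of $e^{f_i}$ on the cube.

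The vector $A_i\hat x\in[-3/2,3/2]^k$ is affine in $\|x\|^2$ and $k$ linear forms in $x$. Replace these using (F2) with $\alpha=1/(10kL')$. The vector stays in the cube, and $f_i$ changes by at most $1$. We obtain a combination of $(2kL')^{O(k)}$ tilts within a constant factor of $e^{f_i(A_i\hat x)}$. Its coefficients are at most $e^{f_i(0)+\poly(k,L')}$ in absolute value, and $f_i(0)\le r(x)+O(\sqrt kL')$ for all $x\in\B$. Summing over $i$ and rescaling gives $e^r\le g\le O(n)e^r$ with the stated parameters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Work in an eigenbasis of $A$. Put $s=\cE(A)$, and for $i\le d/2$ put $i'=d+1-i$ and $\gamma_i=\lambda_i-\lambda_{i'}$.

\emph{Lower bound.} We may assume $s>1$. By continuity, $\sum_{i\in I}\log(\gamma_i/s)=s$ for $I=\{i:\gamma_i>s\}$. For $p\in\RR^I$ with $\|p\|\le1/\sqrt2$, put
\[
y(p)=\sum_{i\in I}p_i\frac{e_i+e_{i'}}{\sqrt2},\qquad z(p)=\sum_{i\in I}p_i\frac{e_i-e_{i'}}{\sqrt2},\qquad\|p\|_\gamma^2=\sum_{i\in I}\gamma_ip_i^2.
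\]
Then $y(p)\perp z(p')$, their sum lies in $\B$, and
\[
r\big(y(p)+z(p')\big)=\Big[r(y(p))+\tfrac12\|p\|_\gamma^2\Big]+\Big[r(z(p'))+\tfrac12\|p'\|_\gamma^2\Big]-\tfrac12\|p-p'\|_\gamma^2.
\]
By volume comparison, a maximal $\sqrt{s/2}$-separated set of such $p$ in the norm $\|\cdot\|_\gamma$ has at least $\prod_{i\in I}\sqrt{\gamma_i/s}=e^{s/2}$ elements. Keep $n=\lfloor e^{s/8}\rfloor$ of them. For distinct $p,p'$ we have $\frac12\|p-p'\|_\gamma^2\ge s/4\ge2\log n$. By Lemma~\ref{lem:fool}, every sketch satisfies
\begin{equation}\label{eq:quadlow}
N\ge\tfrac12e^{\cE(A)/16}.
\end{equation}
Theorem~\ref{thm:main}(b) now gives the bound on $\cost(r)$.

\emph{Upper bound.} Let $c=\lambda_{\lceil d/2\rceil}$. For $i\le d/2$, both $|\lambda_i-c|$ and $|\lambda_{i'}-c|$ are at most $\gamma_i$. Hence $\sum_{i\le d}\log_+(|\lambda_i-c|/s)\le2s$. For $j\ge1$, define
\[
I_j=\{i:e^js<|\lambda_i-c|\le e^{j+1}s\},\qquad k_j=|I_j|,\qquad Q_j(x)=\sum_{i\in I_j}(\lambda_i-c)x_i^2.
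\]
Then $\sum_jjk_j\le2s$. On $\B$, $|Q_j|\le e^{j+1}s$, and $r$ is within $es$ of $\langle b,x\rangle+c\|x\|^2+\sum_jQ_j$.

For each nonempty $I_j$, substitute (F2) into $Q_j$ with $\alpha=1/(10dL)$. This changes $Q_j$ by at most $1$. Applying (F1) gives a combination of tilts within a constant factor of $e^{Q_j}$. It is a polynomial of degree $O(e^js)$ in $k_j\le2s$ functions, so it has at most $(Ce^js/k_j)^{k_j}$ terms for an absolute constant $C$. Since $k\log(s/k)\le jk+se^{-j}$, the logarithm of the product of these counts is at most
\[
\sum_j\big(k_j\log C+2jk_j+se^{-j}\big)=O(s).
\]
In the same way, $e^{c\|x\|^2}$ is within a constant factor of a combination of $O(L)$ tilts.

Multiply these at most $2s+1$ factors together with $e^{\langle b,x\rangle}$, and rescale. We get $e^r\le g\le e^{O(s)}e^r$, where $g$ has $e^{O(s)}L$ terms. A nonempty $I_j$ has $e^js\le L$, so the degrees sum to $O(L)$. Thus the parameters lie in $\Theta_{O(L)}$, and $\log\Lambda=O(L\log(2dL))$. The expansion takes a number of operations polynomial in $d$ and the number of terms. Theorem~\ref{thm:main}(a) completes the proof.
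\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
We may assume $d\ge3$. Write $v_i=(v_{i1},u_i)$ and put $U=\sum_i|c_i|e^{-t_i/2+\|u_i\|/4}$. Let $z$ be uniform on the unit sphere of $\RR^{d-1}$, independent of $g$. We use the standard cap bounds $\Pr[z_1\ge1/2]\ge3^{-d}$ and $\Pr[z_1>1/4]\le e^{-(d-1)/32}$.

The unit vectors $x^\pm=(\pm\sqrt3/2,z/2)$ have reward $-3d$. The first cap bound gives $\EE_z[\bar g(x^+)+\bar g(x^-)]\ge3^{-d}U$. By (S1), $\EE U\le2\cdot3^de^{-3d}\Lambda\le2e^{-d}\Lambda$. The second cap bound gives $|g(0,z)|\le U$ except with probability $Ne^{-(d-1)/32}$. Since $r(0,z)=0$, (S2) implies
\[
1/N\le\Pr\big[|g(0,z)|\ge1\big]\le Ne^{-(d-1)/32}+2e^{-d}\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
In this proof, multiplicative constants may depend on $r$ and $d$, while constants in exponents of $\beta$ are absolute. At each point of $\B$, the Hessian has an eigenvalue of multiplicity at least $d-\rho$. Let $\Omega$ be the set of interior points where the largest multiplicity is exactly $d-\rho$. Having a root of larger multiplicity is an algebraic condition on the characteristic polynomial, and it fails somewhere in $\B$. By analyticity, $\Omega$ is open and dense in $\B$.

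\emph{Lower bound.} Fix $x_0\in\Omega$, and let $k$ be the number of nonzero gaps $\lambda_i-\lambda_{d+1-i}$, $i\le d/2$, of $\nabla^2r(x_0)$. The middle $d-2k$ eigenvalues coincide, so $k\ge\rho/2$. By Taylor's theorem, $x\mapsto\beta r(x_0+\beta^{-1/3}x)$ is within $O(1)$ on $\B$ of a quadratic with matrix $A=\frac12\beta^{1/3}\nabla^2r(x_0)$. This matrix has $\cE(A)\ge(k/3-o(1))\log\beta$.

The substitution sends each tilt to a multiple of a tilt. So a sketch of $\beta r$ with parameter $N$ gives a sketch of the quadratic with parameter $O(N)$. By \eqref{eq:quadlow}, $N\ge\beta^{\rho/96-o(1)}$. Now apply Theorem~\ref{thm:main}(b) with $L=O(\beta)$.

\emph{Upper bound.} If $d\le2\rho+1$, apply Lemma~\ref{lem:lowdim} with $k=d$ to a Lipschitz extension of $\beta r$. So assume $d\ge2\rho+2$. On $\Omega$, the eigenvalue $c(x)$ of multiplicity $d-\rho$ is then unique. It varies analytically, as does its eigenspace $E_x$, which has dimension at least $2$. Fix an open ball $\B^+\supset\B$ with $r$ analytic near its closure.

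\emph{Step 1: $r$ is an isotropic quadratic along spheres.} This is a form of the classical umbilicity of the eigenspaces of a Codazzi tensor \cite[Chapter 16]{Besse}. We give a direct proof. Define $J(x)=(a,v,c)\in\RR^{d+2}$ by
\[
c=c(x),\qquad v=\nabla r(x)-cx,\qquad\langle J(x),\hat x\rangle=r(x).
\]
The map $J$ is bounded on $\Omega$. Differentiating in a direction $u$ gives
\begin{equation}\label{eq:jet}
\langle D_uJ(x),\hat x\rangle=0,\qquad D_uv+(D_uc)\,x=(\nabla^2r(x)-cI)u.
\end{equation}
Differentiating the eigenvalue equation gives $\nabla^3r(u,w,w')=(D_uc)\langle w,w'\rangle$ for $w,w'\in E_x$. For $u\in E_x$, choose a unit $w\in E_x$ orthogonal to $u$. By symmetry of $\nabla^3r$,
\[
D_uc=\nabla^3r(u,w,w)=\nabla^3r(w,u,w)=0.
\]
With \eqref{eq:jet}, this shows that $\ker DJ(x)=E_x$. So $J$ has constant rank $\rho$.

Let $\Pi_x$ be the orthogonal projection onto the image of $DJ(x)$, and let $S_x=\{y\in\RR^d:\Pi_x\hat y=0\}$. By \eqref{eq:jet}, $S_x$ is cut out by $\rho$ spheres or hyperplanes through $x$ with independent normals there. It is therefore a sphere or flat of dimension $d-\rho$. By the constant rank theorem, $J$ maps a neighborhood of $x$ onto a $\rho$-dimensional manifold, whose tangent space at $J(y)$ is the image of $\Pi_y$. So $\Pi_y=\Pi_x$ on the local level set $\{J(y)=J(x)\}$, which has dimension $d-\rho$. By \eqref{eq:jet}, this level set is an open subset of $S_x$. On it, $r(y)=\langle J(x),\hat y\rangle$. Since $S_x\cap\B^+$ is connected, analyticity extends this identity to all of $S_x\cap\B^+$.

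\emph{Step 2: a uniform error bound.} Fix $y\in\B$ and let $\zeta=\|\Pi_x\hat y\|\le3/2$. We claim that $\dist(y,S_x)=O(\sqrt\zeta)$, uniformly in $x\in\Omega$. In the coordinate $z=y-x$, the functions defining $S_x$ have the form $\langle p,z\rangle+b\|z\|^2/2$. The norm of $(p,b)$ is uniformly comparable to that of the original coefficient vector. Choose a basis of these functions that is orthonormal in $(p,b)$ and has at most one element $(p_0,b_0)$ with $b_0\ne0$. Each basis function is $O(\zeta)$ at $z$.

Projecting $z$ onto the common kernel $V$ of the linear ones moves it by $O(\zeta)$. If all are linear, we are done. Otherwise $p_0\in V$, and $S_x$ is the sphere in $V$ with center $o=-p_0/b_0$ and radius $\|o\|$. If the projected point $z'$ is at distance $D$ from this sphere, then
\[
O(\zeta)\ge\big|\langle p_0,z'\rangle+b_0\|z'\|^2/2\big|=\tfrac12|b_0|D\big(\|z'-o\|+\|o\|\big)\ge\tfrac12\max\{|b_0|D^2,\|p_0\|D\}.
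\]
Since $b_0^2+\|p_0\|^2=1$, the claim follows.

The function $r(y)-\langle J(x),\hat y\rangle$ is uniformly bounded and Lipschitz on $\B^+$, and it vanishes on $S_x\cap\B^+$. Since $\B$ is at positive distance from the complement of $\B^+$, there is a constant $C$ such that for all $x\in\Omega$ and $y\in\B$,
\[
|r(y)-\langle J(x),\hat y\rangle|\le C\|\Pi_x\hat y\|^{1/2}\le\frac1{4\beta}+C^2\beta\|\Pi_x\hat y\|.
\]
Hence $f_x(y):=\beta\langle J(x),\hat y\rangle-C^2\beta^2\|\Pi_x\hat y\|$ satisfies $f_x\le\beta r+1/4$ on $\B$, and $f_x(x)=\beta r(x)$.

\emph{Step 3: few of these functions suffice.} The set $\Sigma=\{(J(x),\Pi_x):x\in\Omega\}$ is bounded, and it is definable in the o-minimal structure of restricted analytic functions \cite{vdD}. Locally $\Pi_x$ is a smooth function of $J(x)$, so $\Sigma$ has dimension at most $\rho$. A bounded definable set of dimension at most $\rho$ has an $\alpha$-net of size $O(\alpha^{-\rho})$ for $\alpha\le1$ \cite[Chapter 5]{YC}.

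Take a net in $\Sigma$ with $\alpha$ a small constant times $\beta^{-2}$. Then each $f_x$ is within $1$ on $\B$ of the function attached to some net point. The maximum of these $O(\beta^{2\rho})$ functions is within $1$ of $\beta r$ on $\Omega$, and by continuity on $\B$. Each is an $O(\beta^2)$-Lipschitz function of $\rho+1$ linear forms in $\hat y$ of norm at most $1$. Lemma~\ref{lem:lowdim} gives $\sk(\beta r)\le\beta^{O(\rho+1)}$ for large $\beta$, and Theorem~\ref{thm:main}(a) completes the proof.
\end{proof}

\end{document}
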